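# Piecewise affine models with the same prediction cost: a spectral factorization approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask when two different hinging hyperplanes ARX models have the same mean square prediction error, up to a fixed factor, on every stationary input-output process. For linear models the classical answer is the reflection of zeros in the unit circle. We give the complete answer for arbitrary orders and any number of hinges. There is exactly one further mechanism. It has no linear counterpart, and it inverts the loop gain around a hinge. It follows that every model has finitely many such partners, and that most nonlinear models have none. The proof rests on a nonlinear Schur–Cohn recursion. We then show that for a generic system, which need not belong to the model class, the best predictor is unique. Prediction error minimization therefore recovers the optimal predictor itself, and not only its cost.**

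## I. INTRODUCTION

A discrete time system with scalar input $u$ and scalar output $y$ is observed in stationary conditions. Given a family of predictors $\hat y_k(\theta)$, $\theta\in\Theta$, Prediction Error Minimization (PEM) selects a minimizer $\hat\theta_t$ of the first of the two costs

$$J_t(\theta)=\frac1t\sum_{k=1}^t\big(y_k-\hat y_k(\theta)\big)^2,\qquad \bar J(\theta)=E\big[(y_k-\hat y_k(\theta))^2\big]. \tag{1}$$

Prandini [1] studied this method for piecewise affine ARX (PWARX) models in the hinging hyperplanes form [2]. She proved that, for bounded and geometrically beta-mixing data, $\bar J(\hat\theta_t)$ tends almost surely to the minimum of the theoretical cost $\bar J$.

This result concerns the cost of the identified model, which raises the question of how far the cost determines the model. Call two different predictors *partners* if their theoretical costs are in a fixed positive ratio whatever system generates the data, and *twins* if the ratio is one. No stationary experiment can rank twins. Of two partners that are not twins, one is never better than the other.

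In static regression there are no partners, because the law of the target and the regressor can be concentrated at any point. In identification the target is part of the next regressor, and stationarity constrains their law. For example, the predictors

$$\hat y_k=\kappa|y_{k-1}|\qquad\text{and}\qquad \hat y_k=\kappa^{-1}|y_{k-1}| \tag{2}$$

have costs in the ratio $\kappa^2$. Less evidently, the predictors

$$\begin{aligned}\hat y_k&=y_{k-2}+|y_{k-1}|-|y_{k-3}|-y_{k-1},\\ \hat y_k&=y_{k-2}+|y_{k-1}|-|y_{k-3}|-|y_{k-2}|\end{aligned}\tag{3}$$

are twins, although one has two hinges and the other has three.

We determine all the partners among these models (Theorem 1). We then show that, in spite of the existence of twins, the identified predictor converges for a generic system (Theorem 2).

For linear models, finding partners amounts to finding the finite sequences with a given autocorrelation, and these differ by reflections of zeros [3]. The same reflection proves the minimum phase property of the best linear prediction error filter [4]. Nonlinear spectral factors have been constructed through Hamilton–Jacobi equations [5], but we know of no description of all the factors within a nonlinear model class. Identifiability results for neural networks [6], [7] and switched ARX systems [8] address a different issue, namely which parameters give the same input-output map. Partners have different maps.

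As for convergence, the general theory of PEM gives convergence to the *set* of minimizers of $\bar J$ [9]. Generic uniqueness is known for $L^2$ approximation of linear systems [10]. General uniqueness criteria such as [11] require that perturbations of the data distinguish any two candidates, which is exactly what fails for twins.

We borrow three ideas: testing on periodic orbits [12], the lattice form of the Schur–Cohn recursion [13], and a convexity argument for generic uniqueness of the kind used in [14].

Section II introduces the models and the notation. Section III classifies partners, Section IV treats the convergence of the identified predictor, and Section V concludes.

## II. MATHEMATICAL FRAMEWORK

The candidate predictors are $\hat y_k(\theta)=f(\phi_{k-1};\theta)$, where $\phi_{k-1}=[y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-m}]^T$ and

$$f(\phi;\theta)=\gamma_0+\alpha_0\phi+\sum_{i=1}^p\eta_i|\gamma_i+\alpha_i\phi|. \tag{4}$$

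Two models under comparison may have different $n$, $m$ and $p$. We set $z_k=(y_k,u_k)$, and call a system *admissible* if it meets the following two conditions, adapted from [1].

*Assumption 1:* The process $\{z_k\}$ is strictly stationary and bounded. The bound may depend on the system. □

*Assumption 2:* The beta-mixing coefficients of $\{z_k\}$ decay geometrically. □

A *hinge function* is a function

$$F=\lambda+\sum_i\eta_i|\ell_i|,$$

where the sum is finite and $\lambda,\ell_i$ are affine functions of finitely many samples $z_k$. We always use the *reduced form*, in which the $\ell_i$ are nonconstant and pairwise non-proportional, and the weights $\eta_i$ are nonzero. The $\ell_i$ are the *hinges* of $F$. The gradient of $F$ jumps by $2\eta_i\nabla\ell_i$ across $\{\ell_i=0\}$, so $F$ determines each term $\eta_i|\ell_i|$ and the affine part $\lambda$.

Let $\nabla_k$ be the gradient with respect to $z_k$. For nonconstant $F$ we use the following terms.

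- $F_-$ and $F_+$ are the first and last times on which $F$ depends, and $F_+-F_-$ is its *length*. Constants are given length $-1$.
- A *front hinge* of $F$ is a hinge that involves $z_{F_+}$.
- $F$ is *regular* if it has no front hinge. Then $\rho_F:=\nabla_{F_+}F$ is a constant nonzero vector.

The prediction error $y_0-f(\phi_{-1};\theta)$ is always regular.

The shift $q$ replaces each $z_k$ by $z_{k+1}$. A *polynomial* will mean a finite real sum $a=\sum_j a_jq^j$, with negative powers allowed, and $a^*:=\sum_ja_jq^{-j}$. If $F$ is regular and $a\ne0$, then $aF$ is regular. By stationarity,

$$E[(aF)\,G]=E[F\,(a^*G)]. \tag{5}$$

Given a nonconstant affine $\ell$, the terms of $F$ whose hinges are proportional to shifts of $\ell$ add up to $a|\ell|$ for a unique polynomial $a$. We call it the *coefficient of $|\ell|$ in $F$*.

We write $R\sim S$ if $E[R^2]=E[S^2]$ for all admissible systems, and $F\perp G$ if $E[FG]=0$ for all of them. Thus

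$$F\perp G\iff F+G\sim F-G. \tag{6}$$

Two different predictors with errors $R$ and $R'$ are partners exactly when $R\sim\kappa R'$ for some $\kappa>0$.

In Section IV we fix $N=\max\{n,m\}\ge1$ and a compact rectangle $Z=Y\times U$ with nonempty interior. The theoretical cost depends only on the law of the window $(z_{-N},\dots,z_0)$. Let $\mathcal S$ be the set of strictly positive continuous probability densities on $Z^{N+1}$ whose marginals on the first $N$ and on the last $N$ samples agree.

Each $P\in\mathcal S$ is the window density of a stationary Markov process of order $N$, which is admissible by Doeblin's condition. With the uniform norm, $\mathcal S$ is an open subset of a complete separable metric space. Hence its *residual* subsets, those containing a countable intersection of dense open sets, are dense.

## III. MODELS WITH THE SAME THEORETICAL COST

The aim of this section is the following classification.

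*Theorem 1:* Let $R$ and $S$ be hinge functions, with $R$ regular. Then $R\sim S$ if and only if the pair $(R,S)$ is of one of the following types.

**Type I.** There are a hinge function $W$, polynomials $a,b$ and constants $\gamma,\delta$ such that

$$R=aW+\gamma,\qquad S=bW+\delta,$$

with $aa^*=bb^*$, $\gamma^2=\delta^2$ and $\gamma a(1)=\delta b(1)$.

**Type II.** There are affine functions $\mu\sim\ell$ and polynomials $a,b$ such that

$$R=b^*\mu+a|\ell|,\qquad S=a^*\mu+b|\ell|,$$

and $bb^*-aa^*$ is a nonzero constant. □

*Remark 1:* Type I is the linear mechanism. It reflects zeros of a factor $a$ common to the whole model and, when $a(1)=0$, may reverse the sign of a drift. Two nonconstant affine functions cannot form a pair of type II, so the relation $\mu\sim\ell$ is itself described by type I.

Type II is the new mechanism. Suppose there is no input, and let $M(q)y_0$ and $L(q)y_0$ be the linear parts of $\mu$ and $\ell$, so that $|M|=|L|$ on the unit circle. The model with error $R$ is a feedback loop around the absolute value. Its linear block is $-aL/(b^*M)$, with gain $|a|/|b|$. For $S$ the gain is $|b|/|a|$.

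Example (2) has constant $a$ and $b$. Example (3) has $\mu=y_{-1}$, $\ell=y_{-2}$, $a=q^{-1}-q$ and $b=1+a$. □

Sufficiency follows from (5). For type I,

$$E[R^2]=E[W\,(aa^*W)]+2\gamma a(1)E[W]+\gamma^2=E[S^2].$$

For type II, the cross terms in $E[R^2]$ and $E[S^2]$ both equal $2E[\mu\,(ab|\ell|)]$, and therefore

$$E[R^2]-E[S^2]=(bb^*-aa^*)\big(E[\mu^2]-E[\ell^2]\big)=0.$$

For necessity, we first turn equalities between expectations into pointwise identities. We then use these to shorten the pair step by step.

### A. Pointwise identities

*Lemma 1:* Let $\Psi$ be a locally bounded measurable function of finitely many samples, with $E[\Psi]=0$ for all admissible systems. Then $\sum_{k=0}^{K-1}q^k\Psi=0$ at every $K$-periodic sequence at which the summands are continuous.

If $\Psi$ depends on $z_{-N},\dots,z_0$ and $E[\Psi]=0$ is known only for window densities in $\mathcal S$, the same holds for sequences with values in the interior of $Z$.

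*Proof.* Let $\bar z$ be the periodic sequence. Consider the stationary Markov chain $\{s_k\}$ on the integers modulo $K$ which advances by one with probability $1-\epsilon$, and is otherwise redrawn uniformly. The system $z_k=\bar z_{s_k}$ is admissible. As $\epsilon\to0$, its finite dimensional laws tend to those of a uniformly shifted copy of $\bar z$. This proves the first claim.

For the second, given the chain, draw the $z_k$ independently from positive continuous densities on $Z$ that concentrate at $\bar z_{s_k}$ as $\epsilon\to0$. The window densities belong to $\mathcal S$ and have the same weak limit. □

Unless stated otherwise, $K$ is taken so large that reducing the times modulo $K$ creates no new coincidence among the hinges involved or their shifts.

If $F\perp G$, Lemma 1 shows that $\sum_kq^k(FG)$ vanishes identically on the space $\Re^{2K}$ of periodic sequences. Differentiating twice, away from the hinge hyperplanes, gives

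$$\sum_k\Big[\nabla_i(q^kF)\,\nabla_j(q^kG)^T+\nabla_i(q^kG)\,\nabla_j(q^kF)^T\Big]=0. \tag{7}$$

In particular, let $R\sim S$ depend only on $z_{-d},\dots,z_0$, with $d\ge1$. Taking $F=R+S$, $G=R-S$ and $(i,j)=(0,-d)$, we obtain

$$\nabla_0R\,(\nabla_{-d}R)^T=\nabla_0S\,(\nabla_{-d}S)^T. \tag{8}$$

The hyperplanes carry further information. We say that an identity holds *along $\ell$* if it holds in a neighborhood of almost every point of $\{\ell=0\}$, in the space of the finitely many samples involved.

*Lemma 2:* Let $\ell$ be a nonconstant affine function. If $F\perp G$, and $a,b$ are the coefficients of $|\ell|$ in $F,G$, then

$$a^*G+b^*F=2\Big(\sum_ja_jb_j\Big)|\ell|\quad\text{along }\ell. \tag{9}$$

If $R\sim S$, and $a,b$ are the coefficients of $|\ell|$ in $R,S$, then

$$a^*R-b^*S=\Big(\sum_j(a_j^2-b_j^2)\Big)|\ell|\quad\text{along }\ell. \tag{10}$$

If the functions depend on $z_{-N},\dots,z_0$ and the hypotheses are known only for densities in $\mathcal S$, the conclusions hold where all the samples are interior to $Z$.

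*Proof.* Write $q^kF=a_{-k}|\ell|+F_k$ and $q^kG=b_{-k}|\ell|+G_k$. Near a point of $\{\ell=0\}$ lying on no other hinge hyperplane, all the $F_k$ and $G_k$ are affine. There,

$$0=\sum_kq^k(FG)=|\ell|\,\Lambda+\Xi,\qquad \Lambda:=\sum_k(a_{-k}G_k+b_{-k}F_k),$$

with $\Lambda$ affine and $\Xi$ quadratic. Each of the quadratic functions $\Xi\pm\ell\Lambda$ vanishes on an open set, hence identically. So $\Lambda=0$, which is (9). Applying (9) to $R+S$ and $R-S$ gives (10). □

The next lemma will be used to show that certain terms in (9) and (10) cannot cancel.

*Lemma 3:* Let $\ell$ be a front hinge of $G$ of maximal length, let $e=G_+$, and let $j\ge1$. Then there is no constant vector equal to $\nabla_{e+j}(q^jG)$ along $\ell$.

*Proof.* The linear parts of $\ell$ and $q^j\ell$ are independent, so their hyperplanes intersect. Any third hyperplane containing the intersection is defined by $s\ell+s'q^j\ell$ with $ss'\neq0$. This function involves both $z_{e+j}$ and the first sample of $\ell$. It is longer than $\ell$, and so it is not a hinge of $q^jG$.

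Thus the only hinges of $q^jG$ that vanish at a generic point of the intersection are $q^j\ell$ and possibly $\ell$. The latter does not involve $z_{e+j}$. Near that point, $\nabla_{e+j}(q^jG)$ therefore takes different values on the two sides of $\{q^j\ell=0\}$. Both sides meet $\{\ell=0\}$ in nonempty relatively open sets. □

### B. A nonlinear Schur–Cohn recursion

The following lemma provides the step of the recursion.

*Lemma 4:* Let $F\perp G$, with $F$ regular and $G$ nonconstant. Then $G$ is regular, $\rho_G$ is parallel to $\rho_F$, and

$$F_-+F_+=G_-+G_+.$$

If moreover $F$ and $G$ have the same length and $\rho_F=\rho_G$, then this length is positive and $F+G$ does not depend on $z_{F_-}$.

*Proof.* Shift both functions together so that $F_+=0$, and let $e=G_+$. Suppose that $G$ is not regular. Let $\ell$ be a front hinge of $G$ of maximal length, and let $a,b$ be as in (9).

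The polynomial $b^*$ is nonzero and has no negative powers, so $b^*F$ is regular, with last time $i\ge0$. If $a=0$, then (9) says that $b^*F$ vanishes on an open set, which is impossible. Let then $q^j$ be the highest power in $a^*$. Since $q^{-j}\ell$ is a hinge of the regular function $F$, we have $j>e$.

The time $T=\max\{i,e+j\}$ exceeds $e$. Indeed, $i>e$ if $e<0$, and $j\geq1$ if $e\ge0$. Applying $\nabla_T$ to (9) gives

$$\nabla_T(a^*G)=-\nabla_T(b^*F)\quad\text{along }\ell,$$

where the right side is constant. If $e+j<T$, the left side is zero and the right side is not. If $e+j=T$, then $j\ge1$ and the left side is a nonzero multiple of $\nabla_{e+j}(q^jG)$, contrary to Lemma 3. So $G$ is regular.

Now let $D_1=F_+-G_-$, $D_2=G_+-F_-$ and $D=\max\{D_1,D_2\}$. The sum $D_1+D_2$ is the sum of the two lengths. If $D\le0$, then $F$ and $G$ are nonconstant affine functions of $z_0$ alone. Lemma 1 with $K=1$ gives $FG=0$, which is impossible. Hence $D>0$.

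Apply (7) to two times at distance $D$. At most two terms survive:

- a shift of $\rho_F(\nabla_{G_-}G)^T$, present if $D_1=D$;
- a shift of $\rho_G(\nabla_{F_-}F)^T$, present if $D_2=D$.

Each is nonzero on some open set, so both are present and they cancel. This gives $D_1=D_2$, and shows that $\rho_F$ and $\rho_G$ are parallel.

If the lengths are equal, they equal $D$, and the two shifts coincide. When $\rho_F=\rho_G$, the cancellation then reads $\nabla_{F_-}(F+G)=0$. □

Unlike the linear recursion, ours can be stopped by the appearance of a front hinge. This happens in only one way.

*Lemma 5:* Let $R\sim S$ with $R_+=S_+=0$. If $R$ is regular and $S$ is not, then $R$ is affine and $S=\pm|\ell|$ for an affine $\ell\sim R$.

*Proof.* Let $d$ be the largest length of a front hinge of $S$.

*Step 1: if $\ell$ is a front hinge of $S$ of length $d$ and weight $\eta$, then $S=\eta|\ell|$ along $\ell$.*

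In (10), $a^*$ has only positive powers, while $b^*$ has constant term $\eta$ and no negative powers. Let $q^j$ be the highest power in either of them. If $j\ge1$, applying $\nabla_j$ gives

$$a_{-j}\,\rho_R=b_{-j}\,\nabla_j(q^jS)\quad\text{along }\ell.$$

This forces $b_{-j}\ne0$, and then contradicts Lemma 3. So $a=0$ and $b=\eta$, and (10) is the claim.

*Step 2: $R$ and $S$ depend only on $z_{-d},\dots,z_0$.*

Fix $\ell$ as in Step 1. Suppose that a hinge $\ell'$ of $S$, of weight $\eta'$, involves an earlier sample. Then $\ell'$ is not a front hinge, so its hyperplane intersects that of $\ell$. Any third hyperplane containing the intersection involves both $z_0$ and that earlier sample, and so does not come from a hinge of $S$.

Near a generic point of the intersection, $S-\eta|\ell|$ thus equals $\eta'|\ell'|$ plus an affine function. By Step 1 it vanishes on open sets on both sides of $\{\ell'=0\}$, which is impossible.

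So no hinge of $S$ involves an earlier sample. Neither does the affine part, because $S=\eta|\ell|$ on an open set. Finally, if $R_-<-d$, then (8) with $-R_-$ in place of $d$ gives $\rho_R(\nabla_{R_-}R)^T=0$, a contradiction.

*Step 3: $S=\eta|\ell|$ everywhere.*

If $d=0$, then $R$ is affine in $z_0$, and $S^2=R^2$ by Lemma 1 with $K=1$. Since $S$ is continuous and not affine, $S=\pm|R|$, and the lemma is proved.

Let $d\ge1$. Choose a direction in which only $z_0$ varies and no front hinge of $S$ is constant. Almost every line with this direction avoids the other hinge hyperplanes of $R$ and $S$, and crosses the front ones one at a time, at generic points.

On such a line the left side of (8) is constant, since $R$ is regular. Next to the crossing with $\{\ell=0\}$, the right side equals $\eta^2\nabla_0\ell\,(\nabla_{-d}\ell)^T$. Hence $\nabla_0S\,(\nabla_{-d}S)^T$ is a nonzero constant on the line. Crossing a front hinge that does not involve $z_{-d}$ would change the first factor and not the second. So all the front hinges have length $d$.

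By Step 1, $S$ vanishes at each crossing and is nonzero next to it. Since $S$ is affine between consecutive crossings, there is only one crossing. Therefore $S=\eta|\ell|$ on almost every such line, and everywhere by continuity.

*Step 4: $R$ is affine.*

We now have $R\sim\eta\ell$. If $\ell'$ were a hinge of $R$, with coefficient $a$, then (10) would make $a^*R$ a multiple of $|\ell'|$ along $\ell'$. But $a^*R$ is regular with last time at least $0$, whereas $\ell'$ involves only negative times. So $R$ has no hinges. Rescaling $\ell$ completes the proof. □

We are ready for the necessity part of the theorem.

*Proof of Theorem 1.* Call a pair $(R,S)$ *standard* if it is of type I or II. We first list some operations that preserve standard pairs.

One is $S\mapsto\pm q^hS$. Multiply $b$ by $\pm q^h$, and do the same to $\delta$ in type I, or to $\mu$ in type II.

Another is multiplication of the column $(R,S)^T$ by

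$$\mathsf M(r,s)=\begin{bmatrix}s^*&r\\ r^*&s\end{bmatrix},$$

where $r,s$ are polynomials and $c=ss^*-rr^*$ is a nonzero constant. These matrices form a group, and a pair of type II is $\mathsf M(a,b)(\mu,|\ell|)^T$, so type II is preserved. In type I, the operation multiplies each of $aa^*-bb^*$, $\gamma^2-\delta^2$ and $\gamma a(1)-\delta b(1)$ by $c$.

Now write $(R,S)=(F+G,F-G)$. The following invertible moves preserve both the relation $F\perp G$ and the property that $(R,S)$ is standard.

1. Exchange $F$ and $G$. This is $S\mapsto-S$.
2. Multiply $G$ by $\sigma\ne0$. This is $\mathsf M\big(\frac{1-\sigma}2,\frac{1+\sigma}2\big)$.
3. Replace $F$ by $F+wG$, where $w^*=-w$. This is $\mathsf M\big(-\frac w2,1-\frac w2\big)$. Here $E[G\,(wG)]=0$ by (5).

We claim that *if $F$ is regular and $F\perp G$, then $(F+G,F-G)$ is standard*. The proof is by induction on the sum of the lengths.

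Suppose that $G$ is constant. If $G=0$, the pair is of type I. Otherwise, (9) shows that each coefficient $a$ in $F$ has $a(1)=0$, so the hinge terms of $F$ add up to $(1-q)W_1$ for a hinge function $W_1$. The affine part of $F$ then vanishes on constant sequences, and so has the form $(1-q)W_2$. The pair is of type I with $a=b=1-q$ and $\gamma=-\delta=G$.

Suppose that $G$ is not constant. By Lemma 4 it is regular. By moves 1 and 2, we may assume that $F$ is at least as long as $G$ and that $\rho_F=\rho_G$. Lemma 4 gives

$$h:=F_+-G_+=G_--F_-\ge0.$$

If $h>0$, let $F'=F-(q^h-q^{-h})G$. This function depends only on the times from $F_-$ to $F_+-1$. The induction hypothesis applies to $G\perp F'$, and moves 1 and 3 give the claim.

If $h=0$, shift both functions so that they span the times from $-d$ to $0$. By Lemma 4,

$$R=F+G\qquad\text{and}\qquad S'=q(F-G)$$

depend only on $z_{-d+1},\dots,z_0$. Also, $R$ is regular with $R_+=0$, and $R\sim S'$. It suffices to show that $(R,S')$ is standard. There are two cases.

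- Some hinge of $S'$ involves $z_0$. By Lemma 5 the pair is of type II, with $a=0$, $b=\pm1$ and $\mu=\pm R$.
- No hinge of $S'$ involves $z_0$. Then $(R+S')/2\perp(R-S')/2$. Both functions have length less than $d$, and at least one depends on $z_0$ and is therefore regular. The induction hypothesis applies.

This proves the claim. Finally, let $R\sim S$ with $R$ regular. Shift $S$ so that it involves only times before $R_+$. Then $F=(R+S)/2$ is regular, and by (6) the claim applies with $G=(R-S)/2$. □

### C. Consequences for PWARX models

*Proposition 1:* Let a PWARX model be given in reduced form, with prediction error $R$.

(a) It has finitely many partners among the models of all orders and all numbers of hinges.

(b) If it has at least two hinges, and one of its hyperplanes is not a time shift of any of the others, then it has no partner.

(c) If it has one hinge, then it has a partner if and only if $R=\mu+\kappa|\ell|$ with affine $\mu\sim\ell$ and $\kappa\ne\pm1$. The partner is unique, its error is $\mu+\kappa^{-1}|\ell|$, and its cost is $\kappa^{-2}$ times that of the given model.

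*Proof.* Let $R\sim S$ with $S$ regular. Scaling or shifting $S$ does not change the model that it represents.

(a) Let $A(q)y_0$ collect the output terms in the affine part of $R$. The polynomial $A$ is nonzero, so it has finitely many divisors up to scaling and shifts.

In type I, $a$ divides $A$. Given $a$, the function $W$ is determined up to an additive constant, and $bb^*=aa^*$ has finitely many solutions up to shifts.

In type II, testing $\mu\sim\ell$ on the zero sequence and on white noise shows that the linear parts of $\mu$ and $\ell$ have the same Euclidean norm. So $\ell$ is nonconstant, and $a\ne0$ because $S$ is regular. After a shift and a scaling, $\ell$ is a fixed hinge of $R$, and this determines $a$. The polynomial $b^*$ divides $A$, and the equality of norms fixes its scale up to sign.

In both cases this leaves finitely many possibilities for $S$, up to a shift and an additive constant. The constant takes at most two values, since $S^2=R^2$ at the zero sequence.

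(b) The coefficient of the distinguished hinge is a nonzero constant. In type I it is divisible by $a$, so $a$ is a monomial and $S=\pm q^hR$. Type II requires all the hyperplanes of $R$ to be shifts of one another.

(c) Type I again gives only $S=\pm q^hR$. In type II, $a$ is a monomial, so $bb^*$ is constant. Since $R$ is regular, $b\neq0$, and $b$ is a monomial too. Absorbing the shifts and the scale of $b$ into $\mu$ and $\ell$ gives the stated form. The partner is unique because $\mu\sim\ell$ fixes the scale of $\ell$ up to sign. The converse follows from Theorem 1. □

*Remark 2:* A model with positive cost cannot be optimal if the candidate set contains a partner with a smaller cost. For linear autoregressions this is the minimum phase argument of [4]. In case (c), it says that the optimal one of the two partners has loop gain $|\kappa|<1$.

For twins, even the empirical costs differ by only $O(1/t)$, on every bounded data sequence. To see this, extend the first $t$ samples periodically and apply Lemma 1. Only a bounded number of terms in (1) is affected. □

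## IV. CONVERGENCE OF THE IDENTIFIED PREDICTOR

We now fix $n,m,p$ and $Z=Y\times U$, and let $X=Y^n\times U^m$. Generic uniqueness of the best predictor is false for an arbitrary compact $\Theta$, as is seen by letting $\Theta$ consist of the twins (3). We consider the natural set in which the hinges are normalized and only their weights are constrained:

$$\Theta=\{\theta:\ \gamma_i^2+\|\alpha_i\|^2=1,\ |\eta_i|\le B,\ i=1,\dots,p\},\qquad B>0. \tag{11}$$

We write $\bar J_P$ for the theoretical cost under $P\in\mathcal S$. The hinge terms are uniformly bounded on $X$, and the second moment matrix of $(1,\phi)$ is positive definite. So $\bar J_P$ has minimizers in $\Theta$, and they stay in a compact set under small changes of $P$.

*Theorem 2:* There is a residual set $\mathcal G\subset\mathcal S$ such that, for $P\in\mathcal G$, all the minimizers of $\bar J_P$ over (11) define the same predictor $f^\star$ on $X$. For every admissible system with window density $P\in\mathcal G$,

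$$\sup_{\phi\in X}|f(\phi;\hat\theta_t)-f^\star(\phi)|\to0\quad\text{as }t\to\infty,\ \text{almost surely.}\qquad\square$$

We first remove the ties that are peculiar to a system. We then show that, generically, an optimal model has no twin.

### A. Accidental ties

*Lemma 6:* For $P$ in a residual subset of $\mathcal S$, any two minimizers $\theta,\theta'$ of $\bar J_P$ satisfy $\bar J_Q(\theta)=\bar J_Q(\theta')$ for all $Q\in\mathcal S$.

*Proof.* Fix $Q$, and let $\omega(P)$ be the oscillation of $\bar J_Q$ over the minimizers of $\bar J_P$. By compactness, $\omega$ is upper semicontinuous.

Let $P_s=P+s(Q-P)$ for $0<s<1$. The function $s\mapsto\min_\theta\bar J_{P_s}(\theta)$ is concave, so it is differentiable outside a countable set. At a point of differentiability, all the minimizers share both the value $\bar J_{P_s}$ and the slope $\bar J_Q-\bar J_P$. Hence $\omega(P_s)=0$.

Each set $\{\omega<1/j\}$ is therefore open and dense. Intersect these sets over $j\ge1$ and over a countable dense family of densities $Q$. □

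### B. Generic position of the optimal hinges

In the rest of this section, a hinge whose hyperplane misses the interior of $X$ is absorbed into the affine part. A model then has a reduced form on $X$ with $p'\le p$ normalized hinges. Call a weight in this form *frozen* if it is an integer multiple of $B$, and *free* otherwise.

Fixing $p'$, the indices of the frozen weights and their values gives one of finitely many manifolds, which we call *strata*. A stratum has coordinates $(\pi,\beta)$. Here $\pi$ lists the normalized hinges, and ranges over an open subset of a product of spheres. The vector $\beta$ lists the affine part and the free weights.

Starting from a model in (11), all small changes of $(\pi,\beta)$ can be realized within (11). Coincident hinges are moved together, and a free weight lies strictly inside its allowed interval. So an optimal model is a critical point of $\bar J_P$ on its stratum.

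Call a hinge $\gamma_i+\alpha_i\phi$ *full* if no entry of $\alpha_i$ is zero.

*Lemma 7:* For $P$ in a residual subset of $\mathcal S$, every critical point of $\bar J_P$ on every stratum has only full hinges.

*Proof.* On a stratum, $\bar J_P$ is of class $C^2$. Indeed, the components of its gradient are sums of integrals of continuous functions over $Z^{N+1}$ and over its intersections with the half-spaces $\{\ell_i>0\}$. The integrands are locally Lipschitz in the parameters and can be differentiated under the integral sign. Moving a half-space contributes a surface integral, which varies continuously because its hyperplane meets the interior.

The points with a hinge that is not full form finitely many hypersurfaces, defined by conditions on $\pi$ alone. Their union is a countable union of compact sets $\mathcal K$. The set of $P$ having a critical point in a given $\mathcal K$ is closed, so it suffices to show that it has empty interior.

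Let $P$ belong to this set. For $Q_1,\dots,Q_r\in\mathcal S$ and small $s\in\Re^r$, define

$$P_s=P+\sum_{i=1}^r s_i(Q_i-P)\in\mathcal S,\qquad\Gamma(\pi,\beta,s)=\nabla_{(\pi,\beta)}\bar J_{P_s}.$$

We claim that, at a given critical point of $\bar J_P$, the $Q_i$ can be chosen so that the derivative of $\Gamma$ with respect to $(\beta,s)$ is onto.

If not, some nonzero tangent vector $(\dot\pi,\dot\beta)$ is orthogonal to the image of this derivative for all choices of the $Q_i$. Let $R$ be the prediction error at the critical point. The corresponding variation of the predictor is

$$V=\dot\lambda+\sum_i\big(\dot\eta_i|\ell_i|+\eta_i\dot\ell_i\operatorname{sign}\ell_i\big).$$

Orthogonality to the derivatives in $s$ means that $E_Q[RV]=0$ for all $Q\in\mathcal S$. By Lemma 1, $\sum_kq^k(RV)=0$ on interior periodic sequences, away from the hinge hyperplanes.

Suppose that $\dot\pi\neq0$, and let $\ell$ be a hinge that moves. Let $I$ be the set of indices $i$ with $\dot\ell_i\ne0$ and $q^{j_i}\ell_i=\pm\ell$ for some $j_i$. These integers $j_i$ are distinct. The jump of the above sum across $\{\ell=0\}$ must vanish, that is,

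$$\sum_{i\in I}\pm\,\eta_i\,q^{j_i}(\dot\ell_iR)=0$$

at the interior points of $\{\ell=0\}$.

Take the index $i$ with the largest $j_i$. The variable $y_{j_i}$ occurs neither in $\ell$ nor in the other terms, and its coefficient is $\pm\eta_iq^{j_i}\dot\ell_i$. So $\dot\ell_i$ vanishes on $\{\ell_i=0\}$ and is proportional to $\ell_i$. Being tangent to the sphere, it is zero, a contradiction.

Hence $\dot\pi=0$. Orthogonality to the derivative in the direction $\dot\beta$ now reads $E_P[V^2]=0$. Since $P>0$ and the reduced form is unique, $\dot\beta=0$. This proves the claim.

Surjectivity is an open condition, and the critical points in $\mathcal K$ form a compact set. So one finite family $Q_1,\dots,Q_r$ works on a neighborhood $\mathcal O$ of that set, for all small $s$. For such $s$, every critical point of $\bar J_{P_s}$ in $\mathcal K$ lies in $\mathcal O$.

Restrict $\pi$ to one of the hypersurfaces. By the implicit function theorem, the zeros of $\Gamma$ with $(\pi,\beta)\in\mathcal O$ and $s$ small form a $C^1$ manifold of dimension $r-1$. Its projection on $s\in\Re^r$ has measure zero. Thus there are arbitrarily small $s$ for which $\bar J_{P_s}$ has no critical point in $\mathcal K$. □

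*Proof of Theorem 2.* Let $\mathcal G$ be the intersection of the residual sets in Lemmas 6 and 7. Take $P\in\mathcal G$, and let $R$ and $S$ be the errors of two optimal models, in reduced form on $X$. By Lemma 6, identity (10) holds at interior points. By Lemma 7, all the hinges of $R$ and $S$ are full.

A full hinge involves both $z_{-1}$ and $z_{-N}$, so none of its nontrivial shifts is a function of $\phi_{-1}$. For each hinge $\ell$ of $R$ or $S$, the coefficients $a$ and $b$ are therefore constants, and (10) becomes

$$aR-bS=(a^2-b^2)|\ell|\quad\text{along }\ell.$$

Differentiating in $y_0$ gives $a=b$. So $R$ and $S$ have the same hinges with the same weights, and $R-S$ is affine. If there is a hinge, the last identity shows that $R-S$ vanishes on an open set, and so $R=S$. If there is none, both models are the best affine predictor, which is unique.

Finally, consider an admissible system with window density $P$. By the ergodic theorem, the sample second moment matrix of $(1,\phi_{k-1})$ converges almost surely to a positive definite limit. So $\hat\theta_t$ eventually stays in a compact subset of $\Theta$, which we take to contain the minimizers of $\bar J_P$.

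On this subset the $J_t$ are uniformly Lipschitz, and hence converge uniformly to $\bar J_P$, almost surely. Every limit point of $\hat\theta_t$ is then a minimizer and defines $f^\star$. The conclusion follows from the continuity of $f$. □

## V. CONCLUSIONS

The theoretical cost, regarded as a function of the data generating system, determines a hinging hyperplanes model up to finitely many alternatives. These arise from the linear mechanism of zero reflection and drift reversal, or from the inversion of the loop gain around a hinge, and in no other way. The dimension of $z_k$ plays no role in the proofs, so several inputs can be allowed. For a generic system and the parameter set (11), no tie affects the optimum, and the convergence of the cost proved in [1] becomes convergence of the predictor.

Theorem 1 uses signals of arbitrary amplitude to make hyperplanes intersect, and we do not claim the same classification on a prescribed rectangle. Theorem 2 needs only the identities that remain valid there. The classification also remains open for several outputs, and for piecewise affine maps with nested absolute values, where the construction of type II can be iterated.
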